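\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\dd}{\mathsf d}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\mathrm{err}}

\begin{document}

\title{Long-Run Risk-Sensitive Mean-Field Type Control\\ under Partial Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the optimal cost of a risk-averse, partially observed, mean-field type control problem grows with the horizon $T$. For uniformly elliptic diffusions on a torus with bounded Lipschitz data and the least favorable initial law, the growth rate exists. It is found by minimizing the larger of two costs: one that is risk-sensitive only to what is not observed, and the value of a classical problem with frozen mean field. For a nondegenerate linear-quadratic model with a linear mean-field cost and stationary boundary weights, we compute the rate and show that affine controls do not attain it. We also find the next term. It is an explicit constant times $\frac12\log T$, $\log T$ or $\frac32\log T$, on one side of, at, or on the other side of a phase transition.
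\end{abstract}

\section{Introduction}

A mean-field type control problem with an exponential criterion involves two probability measures. The mean field is an average over typical trajectories, whereas the expected exponential is carried by trajectories of unusually high cost. Both measures appear in the stochastic maximum principle that Djehiche and Tembine \cite{DT} obtained for partially observed diffusions. On a bounded time interval they are equivalent, but over a long horizon they separate. The controller can then learn from its observations which kind of trajectory it is on, and act accordingly.

Risk-sensitive mean-field type control has been studied on a fixed horizon, through maximum principles \cite{DTT,DT,ML} and through dynamic programming for a state augmented by the accumulated cost \cite{BDTY}. The robust games of \cite{DL} are of a different kind, since there the mean field is computed under the adversary's measure.

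The long-run theory is well developed when one of the two ingredients is absent. Without a mean field it leads to eigenvalue problems \cite{FM,BB}. In the linear-quadratic (LQ) case it leads to linear controllers given by two Riccati equations \cite{Whittle,BvS,GD}. Without risk sensitivity, LQ mean-field problems have affine solutions and the turnpike property \cite{BJ}. We know of no earlier determination of the optimal growth rate when both ingredients are present, even for a scalar LQ model.

This paper determines that rate. Theorem~\ref{thm:general} treats uniformly elliptic diffusions on a torus, with correlated noises and bounded Lipschitz coefficients that may all depend on the mean field. For the least favorable initial law, the rate equals
\[
\lim_{T\to\infty}\frac1T\,\inf_u\,\max\{Q_T(u),\,R_T(m^u)\}.
\]
Here $Q_T(u)$ is the \emph{quenched} cost, in which the exponential moment is taken conditionally on the observations. The number $R_T(m^u)$ is the value of the classical risk-sensitive problem in which the mean field generated by $u$ is frozen. So the control that produces the mean field and the control that limits the risk can be different.

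Theorem~\ref{thm:LQ} treats a multidimensional running-cost version of the mean-field LQ example of \cite{DT}, which is worked out there only when the mean-field term vanishes. We use stationary boundary weights and controls of linear growth, and we assume that the classical Riccati equations are solvable and the model is nondegenerate. We prove that the optimal cost is
\[
\bar\lambda T+\tfrac j2\,\Theta\log T+O(\log\log T),\qquad j\in\{1,2,3\},
\]
with explicit $\bar\lambda$ and $\Theta>0$. If the mean-field term is strong enough, then $j=1$ and the observable part of the risk costs nothing to first order. If it is weak, then $j=3$ and $\bar\lambda$ is not differentiable in its strength at zero. The critical case has $j=2$. In all three cases, affine controls lose an amount proportional to $T$.

Several ideas are borrowed. Steering by an accumulated payoff goes back to Blackwell \cite{Blackwell} and is used for constrained Markov decision processes in \cite{Ross}. We update a weight by the rule of Zinkevich \cite{Zinkevich}. Logarithmic losses caused by a budget are known from online knapsack problems \cite{Lueker}. The factor $\frac32$ comes from the same Brownian estimate as in Bramson's work \cite{Bramson}. The correctors in Section~\ref{sec:LQ} are perturbed test functions in the sense of \cite{PSV}.

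Section~\ref{sec:statement} describes the general model and states Theorem~\ref{thm:general}, which is proved in Section~\ref{sec:proof}. Section~\ref{sec:LQ} is devoted to the LQ model and can be read independently. Section~\ref{sec:example} computes a scalar example.

\section{Statement of the problem}\label{sec:statement}

On a probability space $(\Omega,\cF,\PP)$, let $W$ and $Y$ be independent standard Brownian motions of arbitrary dimensions. Let $x(0)$ be independent of them, with law $\nu$ on the torus $\mathbb T^n$. We write $\cF^Y_t$ for the filtration of $Y$ and $\dd$ for the Kantorovich distance on $\mathcal P(\mathbb T^n)$. A \emph{flow} is a continuous map $m:[0,T]\to\mathcal P(\mathbb T^n)$. Transposition is denoted by $^*$. Following \cite{DT}, we use the weak formulation.

\medskip
$(i)$ An admissible control $u$ is a progressively measurable functional of $Y$ with values in a compact metric space $U$.

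\medskip
$(ii)$ Given $u$ and a flow $m$, the \emph{frozen system} is
\begin{equation}\label{frozen}
\left\{\begin{array}{l}
d\rho=\rho\,\beta(x,m)\cdot dY,\qquad \rho(0)=1,\\
dx=\{b(x,m,u)-\alpha(x,m)\beta(x,m)\}\,dt+\sigma(x,m)\,dW+\alpha(x,m)\,dY .
\end{array}\right.
\end{equation}
Under $\PP^{u,m}:=\rho(T)\PP$, the process $\widetilde W=Y-\int\beta\,dt$ is a Brownian motion independent of $W$, and $dx=b\,dt+\sigma\,dW+\alpha\,d\widetilde W$. The accumulated cost is $\Psi_T=\int_0^Tf(x,m,u)\,dt$.

\medskip
$(iii)$ The mean field of $u$ is the flow $m^u$ such that $m^u_t$ is the law of $x(t)$ under $\PP^u:=\PP^{u,m^u}$.

\begin{assumption}\label{A1}
The functions $b,\sigma,\alpha,\beta,f$ are bounded and continuous. They are Lipschitz in $(x,m)$, uniformly in $u$. The matrix $\sigma\sigma^*+\alpha\alpha^*$ is uniformly positive definite.
\end{assumption}

Lemma~\ref{lem:stab} below shows that $m^u$ exists and is unique. For a risk index $\theta>0$, the cost and the value are
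\[
J_T(\nu,u)=\frac1\theta\log E^u\,e^{\theta\Psi_T},\qquad V_T(\nu)=\inf_uJ_T(\nu,u).
\]
We compare them with the quenched cost and the frozen value,
\[
Q_T(\nu,u)=E^u\Big[\frac1\theta\log E^u\big[e^{\theta\Psi_T}\,\big|\,\cF^Y_T\big]\Big],\qquad
R_T(\nu,m)=\inf_v\frac1\theta\log E^{v,m}\,e^{\theta\Psi_T}.
\]
In $R_T$ the control $v$ is not required to reproduce $m$. For $\kappa\in[0,1]$, set
\[
\Lambda_T(\nu)=\inf_u\max\{Q_T(\nu,u),R_T(\nu,m^u)\},\qquad
\Lambda^\kappa_T(\nu)=\inf_u\big\{\kappa Q_T(\nu,u)+(1-\kappa)R_T(\nu,m^u)\big\}.
\]
Jensen's inequality gives $Q_T\le J_T$, and the choice $v=u$ gives $R_T\le J_T$. Hence
\begin{equation}\label{easy}
\max_\kappa\Lambda^\kappa_T(\nu)\le\Lambda_T(\nu)\le V_T(\nu).
\end{equation}
Our first result says that these two obstructions are the only ones.

\begin{theorem}[Optimal growth rate]\label{thm:general}
Under Assumption~\ref{A1}, the following limits exist and are equal:
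\[
\lim_{T\to\infty}\frac1T\sup_\nu V_T(\nu)=\lim_{T\to\infty}\frac1T\sup_\nu\Lambda_T(\nu)=\lim_{T\to\infty}\frac1T\sup_\nu\max_\kappa\Lambda^\kappa_T(\nu).
\]
Suppose moreover that $b,\sigma,\alpha,\beta$ do not depend on $m$, and that $\nu_0$ is the invariant law of the state under some constant control. Then each supremum can be replaced by the value at $\nu_0$.
\end{theorem}

\begin{remark}
No stability of the McKean--Vlasov dynamics is assumed. They may have several equilibria, which is the reason for the supremum over $\nu$.
\end{remark}

\begin{remark}
Let the dynamics be free of $m$ and let $f=f_0(x,u)+h(m)$. Then
\[
\max\{Q_T,R_T\}=\int_0^Th(m^u_t)\,dt+\max\{Q^0_T(u),R^0_T\},
\]
where the superscript $0$ refers to $f_0$. The classical value $R_T^0$ is a single number and acts only as a floor. Once the effort of steering the mean field lifts $Q_T^0$ above this floor, aversion to the observable part of the risk has no first-order cost. If $f_0$ depends only on $u$, then $Q_T$ is the risk-neutral cost.
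\end{remark}

\section{Proof of Theorem~\ref{thm:general}}\label{sec:proof}

We construct a control that generates the mean field as long as its observed costs are typical, and switches to a solution of the frozen problem otherwise. In this section $C$ depends only on the data, and $C_\ell$ depends also on a length $\ell$.

\subsection{Stability and mixing}

\begin{lemma}\label{lem:stab}
Fix $\nu$, $u$ and two flows $m,m'$ on $[0,\ell]$. Let $n_t$ and $n'_t$ be the laws of $x(t)$ under $\PP^{u,m}$ and $\PP^{u,m'}$. Then
\[
\dd(n_t,n'_t)^2\le C_\ell\int_0^t\dd(m_s,m'_s)^2\,ds .
\]
If $\xi$ is $\cF^Y_\ell$-measurable, $|\xi|\le1$ and $\vartheta\in\{0,\theta\}$, then
\[
\big|E^{u,m}[\xi e^{\vartheta\Psi_\ell}]-E^{u,m'}[\xi e^{\vartheta\Psi_\ell}]\big|\le C_\ell\sup_t\dd(m_t,m'_t).
\]
\end{lemma}

\begin{proof}
Solve both systems (\ref{frozen}) under $\PP$ with the same $x(0)$, $W$, $Y$ and $u$. Gronwall's lemma bounds $E\sup_{s\le t}|x(s)-x'(s)|^2$ by $C_\ell\int_0^t\dd(m_s,m_s')^2ds$. The same bound follows for $E|\Psi_t-\Psi'_t|^2$ and $E|\log\rho(t)-\log\rho'(t)|^2$. The densities are bounded in $L^2$, and $|\rho-\rho'|\le(\rho+\rho')|\log\rho-\log\rho'|$. The Cauchy--Schwarz inequality gives both claims.
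\end{proof}

By Picard iteration, $m^u$ exists and is unique. Its restriction to $[0,t]$ depends only on the control up to time $t$.

\begin{lemma}\label{lem:mix}
Fix $u_0\in U$ and $\ell\ge2$. There is an integer $r\le C\log\ell$ with the following property. For every flow, the transition density $p$ of the frozen state over a time $r$ under the control $u_0$ satisfies $p(x,\cdot)\le(1+1/\ell)\,p(x',\cdot)$ for all $x,x'$.
\end{lemma}

\begin{proof}
The generator is uniformly elliptic and can be written in divergence form with bounded coefficients. By Aronson's bounds \cite{Aronson}, the transition densities over unit time lie in $[c,1/c]$, where $c>0$ depends only on the data. After $r-1$ units of time, the laws started from $x$ and $x'$ differ by at most $(1-c)^{r-1}$ in total variation. One more unit of time bounds the ratio of their densities by $1+c^{-2}(1-c)^{r-1}$.
\end{proof}

\subsection{A switching control}

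Fix $\ell\ge2$ and put $\bar\Lambda=\sup_\nu\max_\kappa\Lambda^\kappa_\ell(\nu)$. Let the initial law be arbitrary, and let $N=\lfloor T/(r+\ell)\rfloor$ be large. Divide time into $N$ blocks, each made of a rest period of length $r$ followed by a working period of length $\ell$. The control equals $u_0$ outside the working periods. Let $Y^k$ be the path of observation increments in the $k$-th working period.

We define the control recursively, starting with $\kappa_1=0$. The earlier blocks determine the law $\nu_k$ of the state at the start of the $k$-th working period. Choose a control $u_k$ on $[0,\ell]$, with mean field $m^k$ for the initial law $\nu_k$, such that
\begin{equation}\label{choice}
\kappa_kQ_k+(1-\kappa_k)R_k\le\bar\Lambda+1,\qquad Q_k:=Q_\ell(\nu_k,u_k),\quad R_k:=R_\ell(\nu_k,m^k).
\end{equation}
Choose a control $v_k$ whose frozen cost for $(\nu_k,m^k)$ is at most $R_k+1$. Let $\kappa_{k+1}$ be the projection of $\kappa_k+N^{-1/2}(Q_k-R_k)$ on $[0,1]$.

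Let $\xi_k$ be the function $\frac1\theta\log E^{u_k,m^k}[e^{\theta\Psi_\ell}\,|\,\cF^Y_\ell]$, for the initial law $\nu_k$, evaluated at $Y^k$. We take a version bounded by $\|f\|_\infty\ell$. With $C_1=1+2\|f\|_\infty$, set
\[
\tau=N\wedge\min\Big\{k:\ \sum_{i\le k}(\xi_i-Q_i-C_1)\ge N^{2/3}\Big\}.
\]
In the $k$-th working period, apply $u_k(Y^k)$ if $k\le\tau$ and $v_k(Y^k)$ if $k>\tau$. This defines an admissible control $u$. Probabilities below refer to $\PP^u$.

\subsection{The cost of the switching control}

\emph{Step 1: the mean field is nearly the planned one.} Let $\pi_k=\PP^u(\tau<k)$, and let $\bar m^k$ be the actual mean field in the $k$-th working period. The control differs from $u_k$ only on $\{\tau<k\}$. Hence $\bar m^k_t$ is within $\pi_k$, in total variation, of the law of the frozen state with data $(\nu_k,u_k,\bar m^k)$. Lemma~\ref{lem:stab} and Gronwall's lemma give
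\[
\sup_t\dd(\bar m^k_t,m^k_t)\le C_\ell\,\pi_k .
\]

\emph{Step 2: one block.} Let $\cG_k$ be the full history at the end of block $k$, and let $\Psi^k$ be the cost of its working period. By Lemma~\ref{lem:mix}, given $\cG_{k-1}$, the state at the start of this working period has law at most $(1+1/\ell)\nu_k$. The conditional law of $(x,Y^k)$ in the working period is therefore at most $1+1/\ell$ times that of the frozen system with data $(\nu_k,u_k,\bar m^k)$ on $\{\tau\ge k\}$, and with data $(\nu_k,v_k,\bar m^k)$ on $\{\tau<k\}$.

For the data $(\nu_k,u_k,m^k)$, the variable $\xi_k$ has mean $Q_k$, and $e^{\theta(\Psi_\ell-\xi_k)}$ has mean $1$. Put $a_k=\xi_k$ if $k\le\tau$ and $a_k=R_k$ if $k>\tau$. By Step 1 and Lemma~\ref{lem:stab}, there is $\pi>0$, depending only on $\ell$ and the data, such that $\pi_k\le\pi$ implies
\begin{equation}\label{block}
E^u[\xi_k\,|\,\cG_{k-1}]\le Q_k+C_1\ \text{ on }\{\tau\ge k\},\qquad
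E^u\big[e^{\theta(\Psi^k-a_k)}\,\big|\,\cG_{k-1}\big]\le4e^\theta .
\end{equation}

\emph{Step 3: switching is rare.} We have $\pi_1=0$. Suppose that $\pi_1,\dots,\pi_k\le\pi$. By (\ref{block}), the sum defining $\tau$, stopped at $\tau\wedge k$, is a supermartingale with increments bounded by $C_\ell$. Azuma's maximal inequality gives $\pi_{k+1}\le\exp(-N^{1/3}/C_\ell)$, which is at most $\pi$ for large $N$. So (\ref{block}) holds for every $k\le N$.

\emph{Step 4: a pathwise bound.} For $\kappa\in[0,1]$, the projection gives
\[
(\kappa_{k+1}-\kappa)^2\le(\kappa_k-\kappa)^2-2N^{-1/2}(\kappa-\kappa_k)(Q_k-R_k)+C_\ell/N .
\]
Thus the sum of $(\kappa-\kappa_k)(Q_k-R_k)$ over any interval of indices is at most $C_\ell N^{1/2}$. We use this with $\kappa=1$ for $k\le\tau$ and with $\kappa=0$ for $k>\tau$. Together with (\ref{choice}), it yields
\[
\sum_{k\le\tau}Q_k+\sum_{k>\tau}R_k\le N(\bar\Lambda+1)+C_\ell N^{1/2}.
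\]
By the definition of $\tau$, it follows that $\sum_ka_k\le N(\bar\Lambda+1+C_1)+C_\ell N^{2/3}$ on every path.

\emph{Step 5: conclusion.} By (\ref{block}), $E^u\exp\{\theta\sum_k(\Psi^k-a_k)\}\le(4e^\theta)^N$. The cost outside the working periods is at most $CN\log\ell+C_\ell$. All these bounds are uniform in the initial law, so
\[
\limsup_{T\to\infty}\frac1T\sup_\nu V_T(\nu)\le\frac{\bar\Lambda+C\log\ell}{\ell+r}.
\]
Take the lower limit as $\ell\to\infty$. With (\ref{easy}), this proves the first assertion.

For the second assertion, let $u_0$ be the constant control that preserves $\nu_0$. Run the same construction with $\nu_0$ in place of every $\nu_k$, and with $\bar\Lambda=\max_\kappa\Lambda_\ell^\kappa(\nu_0)$. Lemma~\ref{lem:mix} gives $p(x,\cdot)\le(1+1/\ell)\nu_0$. Since the dynamics do not involve the flow, $\bar m^k_t$ and $m^k_t$ differ by at most $1/\ell+\pi_k$ in total variation. Replacing one by the other changes only $\Psi^k$, and by at most $C(1+\ell\pi_k)$. Hence (\ref{block}) holds for $\pi_k\le1/\ell$, with another constant $C$ in place of $4e^\theta$. Steps 3 to 5 are unchanged. \qed

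\section{The linear-quadratic model under partial observation}\label{sec:LQ}

\subsection{The model and its asymptotic value}

We now consider a state in $\R^n$ with
\[
dx=(Ax+Bu)\,dt+\sigma\,dW+\alpha\,d\widetilde W,\qquad dY=\beta x\,dt+d\widetilde W,
\]
where $A,B,\sigma,\alpha,\beta$ are constant matrices. The cost is $J_T(u)=\frac1\theta\log E^ue^{\theta\Psi_T}$, where $\theta>0$, $\mu\in\R^n$ and
\[
\Psi_T=\tfrac12x(0)^*H_0x(0)+\int_0^T\Big(\tfrac12|x|^2+\tfrac12|u|^2+\mu\cdot E^u[x]\Big)dt+\tfrac12x(T)^*Hx(T).
\]
A control is admissible if it is a progressively measurable functional of $Y$ and $|u(t)|\le C_u(1+\sup_{s\le t}|Y_s|)$ for some constant $C_u$. Then $\PP^u$ is well defined by Bene\v s' criterion \cite[Corollary 3.5.16]{KS}, and the state has all moments. We write $V_T=\inf_uJ_T(u)$. A control is \emph{affine} if $u(t)=\bar u(t)+\int_{[0,t]}\mathsf k_t(ds)Y_s$, with $\bar u$ bounded and deterministic, and with deterministic kernels of uniformly bounded total variation.

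Put $A_0=A-\alpha\beta$. The classical Riccati equations are
\begin{align}
&A_0P+PA_0^*+\sigma\sigma^*-P(\beta^*\beta-\theta\,\mathrm{Id})P=0,\qquad K:=P\beta^*+\alpha,\label{ricP}\\
&(A+\theta P)^*\Pi+\Pi(A+\theta P)+\mathrm{Id}-\Pi(BB^*-\theta KK^*)\Pi=0.\label{ricPi}
\end{align}
Let $P_0$ and $K_0$ denote the solution of (\ref{ricP}) for $\theta=0$ and its gain.

\begin{assumption}\label{A2}
We have $\sigma\sigma^*>0$. The Riccati equations have stabilizing solutions $P\ge P_0>0$ and $\Pi>0$, and $K_0\ne0$. The boundary data are the stationary ones: $x(0)$ has law $\mathcal N(0,P_0)$, $H_0=\theta^{-1}(P_0^{-1}-P^{-1})$ and $H=(\Pi^{-1}+\theta P)^{-1}$.
\end{assumption}

If $(A,B)$ is stabilizable and $(A,\beta)$ is detectable, such solutions exist for small $\theta$. The condition $K_0\neq0$ says that the observations are informative. For $\mu=0$ the optimal rate is the classical one,
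\[
\lambda_\theta=\tfrac12\tr P+\tfrac12\tr(K^*\Pi K).
\]

For $Z=(\check x,\tilde x)\in\R^{2n}$, define
\[
\cA=\begin{pmatrix}A+\theta P&-K\beta\\ \theta P&A-K\beta\end{pmatrix},\quad
\cB=\begin{pmatrix}B\\0\end{pmatrix},\quad
\cK=\begin{pmatrix}K\\K-K_0\end{pmatrix},\quad
\cS=\begin{pmatrix}\Pi&0\\0&(\theta P)^{-1}\end{pmatrix},
\]
\[
\gamma Z=K^*\Pi\check x+\theta^{-1}\beta\tilde x,\qquad u^\circ(Z)=-B^*\Pi\check x,\qquad
Z^*\cD Z=|\check x-\tilde x|^2+\theta^{-1}|\sigma^*P^{-1}\tilde x|^2 ,
\]
with $\cD$ symmetric.

\begin{lemma}\label{lem:alg}
Under Assumption~\ref{A2}, the equation $\cA^*X+X\cA+\cD-X\cB\cB^*X=0$ has a solution $X>0$ for which $\bar\cA:=\cA-\cB\cB^*X$ is stable. Put
\[
F=\cS-X,\qquad g=\gamma-\cK^*F,\qquad \Delta=\tfrac12\tr(\cK^*F\cK).
\]
Then $F\ge0$, $g\cK\ne0$ and $\Delta>0$.
\end{lemma}

Define $\zeta\in\R^{2n}$ by $\zeta\cdot\bar\cA Z=-\mu\cdot(\check x-\tilde x)$ for all $Z$. Put $p=\cB^*\zeta$ and $\Gamma=\frac12|p|^2$, which is a quadratic form in $\mu$. When $\Gamma>0$, set
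\[
\eta=\min\{1,\sqrt{\Gamma/\Delta}\},\qquad \bar w=-p/\eta,\qquad
\Sigma^2=\int|gZ|^2\,\mathsf n(dZ),\qquad \Theta=\frac{\eta\,\Sigma^2}{|\bar w|^2}.
\]
Here $\mathsf n$ is the invariant Gaussian law of $dZ=(\bar\cA Z+\cB\bar w)\,dt+\cK\,dI$, where $I$ is a Brownian motion. The range of its covariance contains the range of $\cK$, so $\Sigma>0$ by Lemma~\ref{lem:alg}.

\begin{theorem}[Phase transition and logarithmic correction]\label{thm:LQ}
Let Assumption~\ref{A2} hold and let $\Gamma>0$. Define
\[
(\bar\lambda,\,j)=\begin{cases}(\lambda_\theta-\Delta-\Gamma,\ 1)&\text{if }\Gamma>\Delta,\\ (\lambda_\theta-2\Delta,\ 2)&\text{if }\Gamma=\Delta,\\ (\lambda_\theta-2\sqrt{\Gamma\Delta},\ 3)&\text{if }\Gamma<\Delta.\end{cases}
\]
There is a constant $C$ such that the following hold for all large $T$.
\begin{enumerate}
\item[(a)] $\displaystyle -C\log\log T\le V_T-\bar\lambda T-\frac j2\,\Theta\log T\le C$.
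\item[(b)] Every affine control satisfies $J_T(u)\ge(\lambda_\theta-\Gamma)T-C$. In all three cases, $\lambda_\theta-\Gamma>\bar\lambda$.
\end{enumerate}
\end{theorem}

\begin{remark}
One checks that
\[
\bar\lambda=\min_w\Big\{p\cdot w+\max\big(\lambda_\theta-\Delta+\tfrac12|w|^2,\ \lambda_\theta\big)\Big\},
\]
with minimizer $\bar w$. This is the formula of Theorem~\ref{thm:general} in closed form, and $\Delta$ is the gap between the classical and the quenched rates at $\mu=0$.

The values of $j$ have the following origin. The accumulated cost behaves like a Brownian motion that must end near a prescribed level, an event of probability $T^{-1/2}$. If $j\ge2$, it must also stay below that level. This lowers the probability to $T^{-1}$ if the starting point is free, and to $T^{-3/2}$ if it is not.
\end{remark}

\subsection{Reduction to a completely observed problem}

Let $\hat x$ be the Kalman filter and $I=Y-\int\beta\hat x\,dt$ the innovation, which is an $\cF^Y$-Brownian motion under $\PP^u$. Let $\check x$ be the risk-sensitive filter. Both start at $0$, and
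\[
d\hat x=(A\hat x+Bu)\,dt+K_0\,dI,\qquad
d\check x=\{(A+\theta P)\check x+Bu\}\,dt+K(dY-\beta\check x\,dt).
\]
With $\tilde x=\check x-\hat x$ and $Z=(\check x,\tilde x)$, this reads $dZ=(\cA Z+\cB u)\,dt+\cK\,dI$.

We recall the Gaussian form of the information state \cite{BvS}. Let $\Psi^0_t$ be the initial cost plus the running cost up to time $t$, without the term in $\mu$. The measure $\phi\mapsto E[\rho(t)e^{\theta\Psi^0_t}\phi(x(t))\,|\,\cF^Y_t]$, computed under the reference probability, equals $\mathcal N(\check x(t),P)$ times a constant times
\[
\exp\Big(\frac\theta2\int_0^t(|\check x|^2+|u|^2+\tr P)\,ds+\int_0^t\beta\check x\cdot dY-\frac12\int_0^t|\beta\check x|^2ds\Big).
\]
With correlated noises this is verified in the same way, by substitution in the Zakai equation. The weight $H_0$ turns the prior covariance $P_0$ into $P$. The weight $H$ is such that the integral of $e^{\theta x^*Hx/2}$ against $\mathcal N(\check x,P)$ is a constant times $e^{\theta\check x^*\Pi\check x/2}$.

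We divide by $E[\rho(t)|\cF^Y_t]=\exp(\int\beta\hat x\cdot dY-\frac12\int|\beta\hat x|^2ds)$. From now on $E$ stands for $E^u$. For a constant $c_0$ independent of $u$ and $T$, we obtain
\begin{equation}\label{JM}
J_T(u)=c_0+\lambda_\theta T+\frac1\theta\log Ee^{\theta M_T}+E\int_0^T\mu\cdot\hat x\,dt,
\end{equation}
where
\[
M_t=\frac12\int_0^t\Big(|\check x|^2+|u|^2+\tr P-\frac{|\beta\tilde x|^2}\theta\Big)ds+\frac1\theta\int_0^t\beta\tilde x\cdot dI+\frac12\check x(t)^*\Pi\check x(t)-\lambda_\theta t .
\]
By It\^o's formula and (\ref{ricPi}),
\begin{equation}\label{M}
dM=\Big(\tfrac12|u-u^\circ(Z)|^2-\tfrac\theta2|\gamma Z|^2\Big)dt+\gamma Z\cdot dI,\qquad M_0=0 .
\end{equation}

The stochastic exponential of $\theta\int\gamma Z\cdot dI$ is a $\PP^u$-martingale. Indeed, its product with $E[\rho(t)|\cF_t^Y]$ is the stochastic exponential of $\int(\theta\gamma Z+\beta\hat x)\cdot dY$, and Bene\v s' criterion applies to the latter. Hence $e^{\theta M}$ is a submartingale whenever $J_T(u)<\infty$. It is a local martingale on any interval on which $u=u^\circ(Z)$.

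\begin{proof}[Proof of Lemma~\ref{lem:alg}]
Multiplying (\ref{ricP}) by $P^{-1}$ on both sides gives
\[
2\tilde x^*P^{-1}(A-K\beta)\tilde x=-|\sigma^*P^{-1}\tilde x|^2-|\beta\tilde x|^2-\theta|\tilde x|^2 .
\]
Together with (\ref{ricPi}), this yields the identity
\begin{equation}\label{id1}
\tfrac12|u-u^\circ(Z)|^2-\tfrac\theta2|\gamma Z|^2=Z^*\cS(\cA Z+\cB u)+\tfrac12|u|^2+\tfrac12Z^*\cD Z .
\end{equation}
Taking $u=u^\circ(Z)$, and recalling that $\cS>0$ and $\cD>0$, we see that $u^\circ$ is stabilizing, with Lyapunov function $Z^*\cS Z$. Standard regulator theory now provides $X$, and (\ref{id1}) becomes
\begin{equation}\label{id2}
\tfrac12|u-u^\circ(Z)|^2-\tfrac\theta2|\gamma Z|^2=Z^*F(\cA Z+\cB u)+\tfrac12|u+\cB^*XZ|^2 .
\end{equation}
Thus $Z^*FZ$ is nonincreasing along the stable flow $\dot Z=\cA Z+\cB u^\circ(Z)$, which gives $F\ge0$.

Since $K-K_0=(P-P_0)\beta^*$, a direct computation gives
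\[
g\cK=\cK^*X\cK+\beta P_0H_0P_0\beta^* .
\]
This matrix is positive semidefinite, and it is nonzero because $\cK\ne0$. Hence $\gamma\cK=g\cK+\cK^*F\cK$ is also nonzero. Therefore the mean $\bar\gamma$ of $\frac\theta2|\gamma Z|^2$, under the invariant law of $Z$ for the control $u^\circ$, is positive. Under that law, $Z^*F(\cA Z+\cB u^\circ)$ has mean $-\Delta$. Averaging (\ref{id2}) gives $\Delta\ge\bar\gamma>0$.
\end{proof}

Put $\delta=(\Gamma-\Delta)^+$. Then $\delta=\frac12|\bar w|^2-\Delta$ and $\bar\lambda=\lambda_\theta+\delta+p\cdot\bar w$. Introduce
\[
w=u+\cB^*XZ-\bar w,\qquad N_t=M_t-\tfrac12Z_t^*FZ_t-\delta t,\qquad G=-g/\Sigma .
\]
By (\ref{M}) and (\ref{id2}),
\begin{equation}\label{N}
dZ=(\bar\cA Z+\cB\bar w+\cB w)\,dt+\cK\,dI,\qquad dN=\big(\bar w\cdot w+\tfrac12|w|^2\big)dt-\Sigma\,GZ\cdot dI .
\end{equation}
Let $\cC(t_0,t_1)=\int_{t_0}^{t_1}(\mu\cdot\hat x-p\cdot\bar w)\,dt$. Then (\ref{JM}) reads
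\begin{equation}\label{JC}
J_T(u)-\bar\lambda T=c_0+\frac1\theta\log Ee^{\theta M_T}-\delta T+E\,\cC(0,T).
\end{equation}
The drift of $\zeta\cdot Z$ is $p\cdot(\bar w+w)-\mu\cdot\hat x$, and $p=-\eta\bar w$. So for stopping times $t_0\le t_1\le T$, conditionally on $\cF^Y_{t_0}$,
\begin{equation}\label{C}
E\,\cC(t_0,t_1)=E\Big[\frac\eta2\int_{t_0}^{t_1}|w|^2dt-\eta(N_{t_1}-N_{t_0})-\zeta\cdot(Z_{t_1}-Z_{t_0})\Big].
\end{equation}

The next lemma lets us treat $\int GZ\cdot dI$ as a Brownian motion. Let $\mathcal L$ be the generator of $Z$ for $w=0$. Since $\bar\cA$ is stable and $|GZ|^2$ has mean $1$ under $\mathsf n$, there is a quadratic polynomial $\chi$ with $\mathcal L\chi=\frac12(1-|GZ|^2)$.

\begin{lemma}\label{lem:corr}
Let $Z'$ solve the first equation in (\ref{N}) with a process $w'$ in place of $w$, and let $dz=\omega\,dt+GZ'\cdot dI$. For smooth $\phi(t,z)$, the process $\hat\phi=\phi+\chi(Z')\phi_{zz}$ has drift $\phi_t+\omega\phi_z+\frac12\phi_{zz}+\err$, where
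\[
|\err|\le C(1+|Z'|)^4\big\{|w'||\phi_{zz}|+|\phi_{tzz}|+(1+|\omega|)|\phi_{zzz}|+|\phi_{zzzz}|\big\}.
\]
\end{lemma}

\begin{proof}
It\^o's formula gives the stated drift, with
\[
\err=\phi_{zz}\nabla\chi\cdot\cB w'+\chi\big(\phi_{tzz}+\omega\phi_{zzz}+\tfrac12|GZ'|^2\phi_{zzzz}\big)+\phi_{zzz}\,\cK^*\nabla\chi\cdot GZ' .\qedhere
\]
\end{proof}

\subsection{The lower bound}

Let $L=\log T$. We may assume that $J_T(u)\le\bar\lambda T+2\Theta L$. The constants below do not depend on $u$ or $T$.

\medskip
\emph{Step 1: a priori bounds.} Put $v=\frac1\theta\log Ee^{\theta M_T}-\delta T$. By (\ref{JC}) and (\ref{C}),
\begin{equation}\label{split}
J_T(u)-\bar\lambda T=c_0+(1-\eta)v+\eta E[v-N_T]+\frac\eta2E\int_0^T|w|^2dt-E[\zeta\cdot Z_T].
\end{equation}
If $j\ge2$, then $\delta=0$, and $v\ge0$ by the submartingale property. If $j=1$, then $\eta=1$. So $(1-\eta)v\ge0$ in all cases. Doob's inequality gives $\PP^u(\sup_tM_t\ge v+\delta T+y)\le e^{-\theta y}$ for $y\ge0$. Since $F\ge0$, we get
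\begin{equation}\label{doob}
E(N_T-v)^+\le1/\theta,\qquad\text{and}\qquad E\sup_{t\le T}(N_t-v)^+\le1/\theta\ \text{ if }j\ge2 .
\end{equation}

Let $Z^0$ solve the first equation in (\ref{N}) with $w=0$ and $Z_0^0=0$. By stability,
\[
\int_0^T|Z-Z^0|^2dt\le C\int_0^T|w|^2dt,\qquad
E|Z_T|\le C+C\Big(E\int_0^Te^{-c(T-t)}|w|^2dt\Big)^{1/2}.
\]
In particular $|E\,\zeta\cdot Z_T|\le C+\frac\eta4E\int_0^T|w|^2dt$, and (\ref{split}) gives
\begin{equation}\label{apriori}
(1-\eta)v+E|v-N_T|+E\int_0^T|w|^2dt\le CL .
\end{equation}
The interval $[0,T-L]$ therefore contributes $O(1)$ to the bound on $E|Z_T|$. Hence $|E\,\zeta\cdot Z_T|\le C+\frac\eta2E\int_{T-L}^T|w|^2dt$. Put $\omega=-\bar w\cdot w/\Sigma$, so that $\eta|w|^2\ge\Theta\omega^2$. Then (\ref{split}) and (\ref{doob}) give
\begin{equation}\label{energy}
J_T(u)-\bar\lambda T\ge\frac\Theta2E\int_0^{T-L}\omega^2dt-C .
\end{equation}

\emph{Step 2: a likely event.} Let $D=L^{10}$ and
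\[
z_t=2D+\frac v\Sigma+\int_0^t\omega\,ds+\int_0^tGZ^0\cdot dI .
\]
By (\ref{N}), (\ref{apriori}) and Doob's $L^2$ inequality, $E\sup_t|z_t-2D-(v-N_t)/\Sigma|\le CL$. So $E|z_T-2D|\le CL$. By the Cauchy--Schwarz inequality on $[T-L,T]$, also $E|z_{T-L}-2D|\le CL$.

Let $\tau$ be the first time at which $t=T-L$, or $|Z^0_t|=L$, or, if $j\ge2$, $z_t=D$. We have $\PP^u(\sup_{t\le T}|Z^0_t|\ge L)\le CTe^{-cL^2}$. By (\ref{doob}) and Markov's inequality, the event
\[
\Omega_0=\{\tau=T-L,\ |z_\tau-2D|\le D\}
\]
has probability at least $1-CL/D$.

\medskip
\emph{Step 3: an occupation bound.} Put $s=T-t+D^2$. Let $\varrho=s^{-1/2}$ if $j=1$, and $\varrho=s^{-1/2}+z^{-1}$ if $j\ge2$. We claim that
\begin{equation}\label{occ}
E\int_0^\tau(1+|\omega|)\varrho^3dt\le CL/D .
\end{equation}
For $j\ge2$, apply Lemma~\ref{lem:corr} to $\phi=1/z$, with $Z'=Z^0$ and $w'=0$. On $[0,\tau]$ we have $|\hat\phi|\le2/D$ and $|\err|\le CL^4(1+|\omega|)z^{-4}$. For large $T$ the drift of $\hat\phi$ is thus at least $\frac12z^{-3}-2|\omega|z^{-2}$. Therefore
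\[
\frac12E\int_0^\tau z^{-3}dt\le\frac4D+C\Big(\frac LD\,E\int_0^\tau z^{-3}dt\Big)^{1/2},
\]
and so $E\int_0^\tau z^{-3}dt\le CL/D$. In all cases $\int_0^Ts^{-3/2}dt\le2/D$ and $\varrho\le2/D$. Now (\ref{occ}) follows from (\ref{apriori}) and the Cauchy--Schwarz inequality.

\medskip
\emph{Step 4: the test function.} Let
\[
\psi=s^{-1/2}e^{-z^2/2s}\ \text{ if }j=1,\qquad \psi=z\,s^{-3/2}e^{-z^2/2s}\ \text{ if }j\ge2,\qquad \varphi=-\log(\psi+T^{-2}).
\]
Since $\psi_t+\frac12\psi_{zz}=0$, we have $\varphi_t+\frac12\varphi_{zz}=\frac12\varphi_z^2$.

For $1\le k\le4$ we have $|\partial_z^k\psi|\le C\psi\,(1+|z|/\sqrt s)^k\varrho^k$. Separating the cases $|z|\le L\sqrt s$ and $|z|>L\sqrt s$, we see that this is at most $C(\psi+T^{-2})(L\varrho)^k$. Hence $|\partial_z^k\varphi|\le C(L\varrho)^k$. The equation for $\varphi$ then gives $|\varphi_{tzz}|\le C(L\varrho)^4$.

By Lemma~\ref{lem:corr}, on $[0,\tau]$ the drift of $\hat\varphi$ is at least $-\frac12\omega^2-CL^7(1+|\omega|)\varrho^3$. Also $|\hat\varphi-\varphi|\le1$ there. With (\ref{occ}), this gives
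\[
\frac12E\int_0^\tau\omega^2dt\ge\varphi(0,z_0)-E\varphi(\tau,z_\tau)-C .
\]
We always have $\varphi\le2L$, and on $\Omega_0$ we have $\psi(\tau,z_\tau)\ge cD^{-2}$. So $E\varphi(\tau,z_\tau)\le C\log L$.

Finally, $\psi(0,z_0)\le T^{-1/2}$ if $j=1$, and $\psi(0,z_0)\le T^{-1}$ if $j=2$. If $j=3$, then $\eta<1$, and (\ref{apriori}) gives $z_0\le3D$. In that case $\psi(0,z_0)\le3DT^{-3/2}$. Thus $\varphi(0,z_0)\ge\frac j2L-C\log L$ in all cases. Together with (\ref{energy}), this proves the lower bound in (a).

\subsection{The upper bound}

In this subsection $s=T-t$. For small $|\omega|$, the choice
\begin{equation}\label{w}
w=\Big(\sqrt{1-2\Sigma\omega/|\bar w|^2}-1\Big)\bar w
\end{equation}
gives
\begin{equation}\label{wprop}
-dN/\Sigma=\omega\,dt+GZ\cdot dI,\qquad |w|\le C|\omega|,\qquad \tfrac\eta2|w|^2\le\tfrac\Theta2\omega^2+C|\omega|^3 .
\end{equation}
We use (\ref{w}) while $M$ stays below a fixed level, and use the classical control $u^\circ$ when it is in danger of crossing that level.

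\begin{lemma}\label{lem:rec}
Let $u=u^\circ(Z)$ from a stopping time $\tau$ on. Expectations are conditional on $\cF^Y_\tau$.
\begin{enumerate}
\item[(i)] For any stopping time $\tau'\in[\tau,T]$, we have $E|\cC(\tau,\tau')|\le C(|Z_\tau|^2+E[\tau'-\tau])$.
\item[(ii)] There is $d_0$ with the following property for all $d>0$ and all $v$. If $M_\tau\le v$, and $\tau'$ is the first later time at which $|Z|\le d_0$ and $M\le v-\Sigma d$, then $E[\tau'\wedge T-\tau]\le C_d(1+|Z_\tau|^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (\ref{id1}), the drift of $Z^*\cS Z$ is at most $C-c|Z|^2$. This gives (i).

For (ii), solve the Poisson equation for $|\gamma Z|^2$ under the control $u^\circ$. By (\ref{M}), this gives a quadratic polynomial $\chi^\circ$ such that $M+\chi^\circ(Z)$ has the constant drift $-\bar\gamma<0$. Let $\mathsf f(y)=\epsilon^{-1}\log(1+e^{\epsilon y})$. Then $\mathsf f'>0$, $\mathsf f''\le\epsilon$, and $\mathsf f'(y)\ge\frac12$ for $y\ge0$. Consider the nonnegative process
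\[
\mathsf f\big(M+\chi^\circ(Z)-v+y_0\big)+\epsilon_1Z^*\cS Z .
\]
If $\epsilon$ is small compared with $\epsilon_1$, its drift is at most $-\bar\gamma\,\mathsf f'+\epsilon_1(C-c|Z|^2)$, with new absolute constants $C$ and $c$. Choose $\epsilon_1C\le\bar\gamma/4$, then $cd_0^2\ge C+1$, and then $y_0=\Sigma d+\sup_{|Z|\le d_0}|\chi^\circ|$.

Before $\tau'$, either $|Z|>d_0$ or the argument of $\mathsf f$ is nonnegative. So the drift is at most $-\min\{\epsilon_1,\bar\gamma/4\}$. At time $\tau$ the process is at most $C_d(1+|Z_\tau|^2)$, and (ii) follows.
\end{proof}

Let $\mathcal H>0$ solve $\bar\cA^*\mathcal H+\mathcal H\bar\cA=-\mathrm{Id}$, and put $h=(Z^*\mathcal HZ)^{50}$. For bounded $w$, the drift of $h$ is at most $C-c|Z|^{100}$.

\medskip
\noindent\textbf{The cases $j=2$ and $j=3$.} Here $\delta=0$. We fix a large constant $d_1$, and then a larger constant $d$. Constants written $C$ do not depend on $d$. Let $z_0=d$ if $j=3$ and $z_0=\sqrt T$ if $j=2$, and put $v=\Sigma z_0$.

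An \emph{attempt} starts at a stopping time $t_0<T-d^2$ with $|Z_{t_0}|\le d_0$. It has a starting value $z_{t_0}\in[d,\sqrt{T-t_0}]$ such that $\Sigma z_{t_0}\le v-N_{t_0}$. During the attempt we put
\[
z_t=z_{t_0}-(N_t-N_{t_0})/\Sigma,\qquad \omega=\frac1z-\frac zs,
\]
and use the control (\ref{w}). The attempt ends at the first time $\tau$ at which
\[
s=d^2,\quad\text{or}\quad z=d_1,\quad\text{or}\quad z=s/d_1,\quad\text{or}\quad |Z|=z^{1/20}.
\]
It \emph{fails} if $\tau<T-d^2$. During an attempt, $|\omega|\le1/d_1$, and $M\le v-\Sigma z+Cz^{1/10}\le v$.

The first attempt starts at time $0$ with the value $z_0$. After each attempt we use $u^\circ$ until the time $\tau'$ of Lemma~\ref{lem:rec}(ii). If $\tau'<T-d^2$, a new attempt starts at $\tau'$ with the value $d$. This is allowed because $N\le M$. Otherwise, or after $\lceil T\rceil$ attempts, we use $u^\circ$ until time $T$.

In each of these finitely many periods, the closed loop is an equation driven by $Y$ with locally Lipschitz coefficients, and $|u|\le C(1+|Z|)$. So the control is admissible. In Steps 1 and 2, expectations are conditional on the past at the start of an attempt.

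\medskip
\emph{Step 1: attempts rarely fail.} Let $\phi=z^{-1/2}$, apply Lemma~\ref{lem:corr} with $Z'=Z$, and set
\[
\cV=\hat\phi+z^3/s^2+z^{-4}h .
\]
During the attempt, $(1+|Z|)^4\le Cz^{1/5}$. The drifts of the three terms are at most
\begin{gather*}
-\tfrac18z^{-5/2}+\tfrac12z^{-1/2}s^{-1}+Cz^{-4/5}\big(z^{-5/2}+z^{-1/2}s^{-1}\big),\\
-z^3s^{-3}+Cz^{6/5}s^{-2},\qquad\text{and}\qquad z^{-4}\big(C-c|Z|^{100}+Cz^{-1}|Z|^{100}\big).
\end{gather*}
For any $\epsilon>0$, Young's inequality gives
\begin{equation}\label{young}
z^{-1/2}s^{-1}\le\epsilon z^{-5/2}+C_\epsilon s^{-5/4},\qquad z^{6/5}s^{-2}\le\epsilon z^3s^{-3}+C_\epsilon s^{-4/3}.
\end{equation}
For $d_1$ large, the drift of $\cV$ is therefore at most $-c(z^{-5/2}+z^3s^{-3})+Cs^{-5/4}$. Also $\hat\phi\ge\frac12z^{-1/2}$. At the start, $\cV\le Cd^{-1/2}$, and $\int_{d^2}^\infty s^{-5/4}ds=4d^{-1/2}$. Hence
\begin{equation}\label{lyap}
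E\cV_\tau+E\int_{t_0}^\tau\big(z^{-5/2}+z^3s^{-3}\big)dt\le Cd^{-1/2}.
\end{equation}

For each of the three ways to fail, one of the three terms of $\cV_\tau$ is at least $c\,z_\tau$, where $c>0$ depends on $d_1$ but not on $d$. So $E[z_\tau;\text{failure}]\le Cd^{-1/2}$. We fix $d$ so large that the probability of failure is at most $\frac12$. If the attempt does not fail, then $z_\tau\le d^2$. Thus $E|Z_\tau|^2\le Ez_\tau\le C_d$.

\medskip
\emph{Step 2: the cost of an attempt.} Let $\varphi=\frac{z^2}{2s}+\frac32\log s-\log z$. Then $\varphi_t+\frac12\varphi_{zz}=\frac12\varphi_z^2$ and $\omega=-\varphi_z$. By Lemma~\ref{lem:corr}, the drift of $\hat\varphi$ is $-\frac12\omega^2+\err$. By (\ref{young}),
\[
|\err|+|\omega|^3\le Cz^{1/5}\big(z^{-3}+zs^{-2}\big)+z^3s^{-3}\le C\big(z^{-5/2}+z^3s^{-3}+s^{-5/4}\big).
\]
Moreover $|\hat\varphi-\varphi|\le C$ and $\varphi(\tau,z_\tau)\ge\frac32\log(T-\tau)-z_\tau$. Since $z_{t_0}^2\le T-t_0$, the relations (\ref{C}), (\ref{wprop}) and (\ref{lyap}) give
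\begin{equation}\label{attempt}
E\,\cC(t_0,\tau)\le\frac32\Theta\,E\log\frac{T-t_0}{T-\tau}-\Theta\log z_{t_0}-\eta\Sigma z_{t_0}+C_d .
\end{equation}

\emph{Step 3: summation.} The $i$-th attempt takes place with probability at most $2^{1-i}$. By Lemma~\ref{lem:rec} and Step 1, the period following an attempt has conditional expected cost at most $C_d$. The exception is the period after attempt number $\lceil T\rceil$, which contributes at most $C_dT2^{-T}$ in total. The attempts occupy disjoint intervals, so the ratios in (\ref{attempt}) have product at most $T$. Therefore
\[
E\,\cC(0,T)\le\tfrac32\Theta\log T-\Theta\log z_0-\eta\Sigma z_0+C_d .
\]

Each period with control $u^\circ$ starts with $M\le v$, and $e^{\theta M}$ is a supermartingale during that period. Splitting according to which attempt is the last one, we get
\[
Ee^{\theta M_T}\le e^{\theta v}\sum_{i\ge1}2^{1-i}=2e^{\theta v}.
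\]
By (\ref{JC}),
\[
J_T(u)-\bar\lambda T\le(1-\eta)\Sigma z_0+\tfrac32\Theta\log T-\Theta\log z_0+C_d .
\]
If $j=3$, then $z_0$ is a constant. If $j=2$, then $\eta=1$ and $z_0=\sqrt T$. In both cases this is the upper bound in (a).

\medskip
\noindent\textbf{The case $j=1$.} Here $\delta>0$ and $\eta=1$, and one attempt suffices. Put $z=-N/\Sigma$, and use (\ref{w}) with $\omega=-z/s$ until the first time $\tau$ at which
\[
s=d,\quad\text{or}\quad |z|=\epsilon s,\quad\text{or}\quad |Z|=s^{1/20}.
\]
Use $u^\circ$ afterwards. For $\epsilon$ small and $d$ large, we have $M_t\le\delta t+\Sigma\epsilon s+Cs^{1/10}\le\delta T$ on $[0,\tau]$. Hence $Ee^{\theta M_T}\le e^{\theta\delta T}$.

The process $\cV=|z|^3/s^2+s^{-4}h$ starts at $0$. Its drift is at most
\[
-|z|^3s^{-3}+C|z|s^{-9/5}+Cs^{-4}\le-\tfrac12|z|^3s^{-3}+Cs^{-6/5}.
\]
So $E\cV_\tau+E\int_0^\tau|z|^3s^{-3}dt\le C$. Unless $T-\tau=d$, we have $\cV_\tau\ge c(T-\tau)$. Hence $E[T-\tau]\le C$, and therefore $E|z_\tau|+E|Z_\tau|^2\le C$. Lemma~\ref{lem:rec}(i) gives $E\,\cC(\tau,T)\le C$.

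Take $\varphi=\frac{z^2}{2s}+\frac12\log s$. The drift of $\hat\varphi$ is $-\frac12\omega^2+\err$, where
\[
|\err|+|\omega|^3\le C(1+|z|)s^{-9/5}+|z|^3s^{-3}\le C\big(|z|^3s^{-3}+s^{-6/5}\big).
\]
Also $\hat\varphi\ge-C$ at time $\tau$, and $\hat\varphi\le\frac12\log T+C$ at time $0$. By (\ref{C}) and (\ref{wprop}), $E\,\cC(0,\tau)\le\frac12\Theta\log T+C$. With (\ref{JC}), this completes the proof of (a).

\subsection{Affine controls}

For an affine control, $(u,Z,I)$ is a Gaussian process under $\PP^u$. Let $M^0$ be defined by (\ref{M}) with $(u-Eu,Z-EZ)$ in place of $(u,Z)$. Then $M_T=M^0_T+O+q$, where $O$ is linear in $(u-Eu,Z-EZ,I)$ and
\[
q=\int_0^T\Big(\tfrac12|Eu-u^\circ(EZ)|^2-\tfrac\theta2|\gamma EZ|^2\Big)dt .
\]
Changing the sign of the centered process preserves its law and $M^0_T$, and changes $O$ into $-O$. Hence
\[
Ee^{\theta M_T}=e^{\theta q}\,E\big[e^{\theta M^0_T}\cosh(\theta O)\big]\ge e^{\theta q}Ee^{\theta M^0_T}\ge e^{\theta q}.
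\]
The last inequality holds because a stochastic exponential with a Gaussian integrand of bounded variance is a martingale, by Novikov's criterion on short intervals.

Let $y=E[u+\cB^*XZ]$. By (\ref{id2}) and $F\ge0$, we have $q\ge\frac12\int_0^T|y|^2dt$. By the definition of $\zeta$, we have $E\int_0^T\mu\cdot\hat x\,dt=\int_0^Tp\cdot y\,dt-\zeta\cdot EZ_T$. So (\ref{JM}) gives
\[
J_T(u)\ge c_0+(\lambda_\theta-\Gamma)T+\frac12\int_0^T|y+p|^2dt-\zeta\cdot EZ_T .
\]
By the stability of $\bar\cA$, $|EZ_T|\le C+C(\int_0^T|y+p|^2dt)^{1/2}$. This proves the bound in (b). Finally, $\lambda_\theta-\Gamma-\bar\lambda$ equals $\Delta$ if $\Gamma\ge\Delta$, and equals $2\sqrt{\Gamma\Delta}-\Gamma$ if $\Gamma<\Delta$. Both are positive. The proof of Theorem~\ref{thm:LQ} is complete. \qed

\section{Illustrative example: a controlled Brownian motion}\label{sec:example}

Consider the scalar model
\[
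dx=u\,dt+dW,\qquad dY=x\,dt+d\widetilde W,\qquad 0<\theta<\tfrac12,\quad \mu\ne0,
\]
with the boundary data of Assumption~\ref{A2}. Put $k=\sqrt{1-\theta}$ and $l=\sqrt{4-\theta}$. Then $P_0=1$, $P=1/k$ and $\Pi=k/(1-2\theta)$. In the coordinates $(\hat x,\,k\tilde x/\sqrt\theta)$ we have $\cD=\mathrm{Id}$, $\cB=(1,0)^*$ and
\[
\cA=\begin{pmatrix}0&0\\ \sqrt\theta&-k\end{pmatrix},\qquad
\cK=\begin{pmatrix}1\\(1-k)/\sqrt\theta\end{pmatrix},\qquad
X=\begin{pmatrix}l-k&a/\sqrt\theta\\ a/\sqrt\theta&la/\theta\end{pmatrix},
\]
where $a=1+k^2-kl$. It follows that
\[
\lambda_\theta=\frac{\sqrt{1-\theta}}{1-2\theta},\qquad
\lambda_\theta-\Delta=\frac{2+\sqrt{4-\theta}}{(1+\sqrt{1-\theta})^2},\qquad
\Gamma=\frac{(1-\theta)\mu^2}2 .
\]
We look at the two sides of the transition.

\medskip
\textbf{Case 1: $\mu$ fixed and $\theta$ small.} Then $\Gamma>\Delta$ and $j=1$. The optimal rate is
\[
\bar\lambda=1-\frac{\mu^2}2+\Big(\frac7{16}+\frac{\mu^2}2\Big)\theta+O(\theta^2).
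\]
In the lower bound $\lambda_\theta-\Gamma$ for affine controls, $\frac7{16}$ is replaced by $\frac32$. So the advantage of nonlinear control is already visible at first order in the risk index.

\medskip
\textbf{Case 2: $\theta$ fixed and $\mu$ small.} Then $\Gamma<\Delta$ and $j=3$. The optimal rate is
\[
\bar\lambda=\lambda_\theta-|\mu|\sqrt{2(1-\theta)\Delta}.
\]
A weak mean-field term thus lowers the optimal rate by an amount of order $|\mu|$, whereas affine controls gain at most $(1-\theta)\mu^2/2$.

\end{document}
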